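# Model Selection Is Free in Position-Aware Multinomial Logit Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study joint assortment and positioning under Multinomial Logit (MNL) choice when the platform does not know which model of position effects is correct. With $N$ products, $K$ positions and $T$ customers, existing policies attain regret $\tilde O(\sqrt{NT})$ if position effects are multiplicative and known, or $\tilde O(\sqrt{KNT})$ with no assumption. The platform must commit to one of them in advance.

We show that no such commitment is needed. Suppose the attractions are multiplicative up to relative error $\rho$ once $s$ exceptional products or positions are set aside. One efficient policy, told neither $s$, $\rho$, the exceptions nor the position effects, has regret $\tilde O(\sqrt{(s+1)NT}+\rho T+NK)$. For $T\ge NK^2$ it is minimax optimal, up to logarithms, at every level from the multiplicative model ($s=0$) to the general model ($s=K-1$).

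We then prove an oracle inequality for every countable library of position effects models, with square-root dependence on the dimension and description length of the best model. Each of its terms is necessary. Adaptation of this kind is impossible in general contextual and linear bandits. It is possible here because of a randomized audit that refutes a harmful forecast of the attractions $K$ times more cheaply than they can be learned.

## 1. Introduction

A platform that shows a list or grid of products must decide both what to show and where. In the position-aware MNL model, product $i$ has attraction $v_{i,k}$ at position $k$, and the platform learns these numbers from purchases while it earns revenue.

Chen, Dai, Lyu and Zhou (2026) analyze two versions of this problem. In the *multiplicative* model, $v_{i,k}=u_i\theta_k$, and they obtain regret $\tilde O(\sqrt{NT})$ when $\theta$ is known. In the *general* model, all $NK$ attractions are free, and they show that the optimal rate is $\sqrt{KNT}$. Their Expedia data indicate that hotels of different star ratings respond differently to position. The platform thus faces a dilemma. The multiplicative policy has no guarantee when its model is wrong, and the general policy's guarantee is worse by $\sqrt K$ even when the simple model is right.

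Bandit theory suggests that this dilemma cannot be avoided. Given learners with regret bounds $R_1\le R_2$, generic methods that preserve $R_1$ guarantee only about $R_2^2/R_1$ on the larger model, and this loss is necessary in general (Marinov and Zimmert 2021). Here it would turn $\sqrt{KNT}$ into $K\sqrt{NT}$.

We prove that position-aware MNL bandits escape this loss. To see why they might, suppose all attractions are $1/K$, except that $K$ hidden product–position pairs are larger by a factor $1+\epsilon$. Measuring one pair to this accuracy costs about $1/\epsilon$ in regret. Finding all hidden pairs costs $NK/\epsilon$. Refuting the claim that there are none requires finding only one, which costs $N/\epsilon$. If fewer pairs carry the same total gain, each is larger and cheaper to detect. Our main technical result makes this calculation valid for all revenues, all forecasts and all patterns of error.

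### 1.1 Our Contributions

**One optimal policy from multiplicative to general effects.** We consider a hierarchy of models indexed by the number $s$ of exceptional products and positions and by a misfit level $\rho$. The policy FA-Path attains
$$\tilde O\Big(\min\big\{\sqrt{(s+1)NT}+\rho T,\ \sqrt{KNT}\big\}+NK\Big)$$
on all of them at once (Theorem 1). The minimum is also a lower bound for policies that know $s$ and $\rho$ (Theorem 2). The endpoint $s=\rho=0$ gives the $\sqrt{NT}$ rate with unknown $\theta$, which Chen et al. (2026) left open.

**An oracle inequality for arbitrary libraries.** Take any countable list of models $\mathcal V_j$, with extrapolation dimensions $D_j$ (Section 2.2) and description lengths $\ell_j$. The policy FA-Vote has regret
$$\tilde O\Big(\inf_j\big\{\sqrt{(N+D_j+N\ell_j)T}+T\operatorname{dist}(v,\mathcal V_j)\big\}+NK\Big)$$
for every attraction matrix $v$ (Theorem 3). The library may be infinite, and no model in it needs to be correct. Applications include product tiers and page zones with unknown boundaries, and position curves of unknown smoothness. No term can be dropped (Proposition 2).

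**An audit design for displays.** A pair can be tested only inside a full display, and that display must be nearly optimal. This can force many pairs to appear together. Showing each pair often is then insufficient, because all the erroneous pairs might appear in the same rare displays. Lemma 3 constructs a nearly optimal random display that reveals *at least one* error at the required rate.

### 1.2 Related Literature

**Position-aware MNL bandits.** Agrawal et al. (2019) introduced the epoch-based measurements we use, and Chen and Wang (2018) proved the position-free lower bound. For unit revenues and multiplicative effects, Grant and Leslie (2023) obtained $\tilde O(\sqrt{NT})$ with known $\theta$ and $\tilde O(K^2\sqrt{NT})$ with unknown $\theta$. Luo, Sun and Liu (2025) allowed general revenues. Sentenac et al. (2021) studied the related rank-one matching bandit. Table 1 compares our guarantee with the closest work.

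*Table 1. Regret up to logarithms. The first two policies are from Chen et al. (2026).*

| Policy | Needs $\theta$? | Multiplicative | $s$ exceptions | General | Worst-case additive term |
|---|---|---|---|---|---|
| P2MLE-UCB | Yes | $\sqrt{NT}/\theta_{\min}$ | no guarantee | no guarantee | $NK^2$ |
| GP2-UCB | No | $\sqrt{KNT}$ | $\sqrt{KNT}$ | $\sqrt{KNT}$ | $NK^3$ |
| FA-Path | No | $\sqrt{NT}$ | $\sqrt{(s+1)NT}$ | $\sqrt{KNT}$ | $NK$ |

**Model selection in bandits.** Generic methods include corralling (Agarwal et al. 2017) and regret balancing (Pacchiano et al. 2020). Lower bounds on the cost of adaptation are due to Lattimore (2015), Locatelli and Carpentier (2018), Marinov and Zimmert (2021), and Zhu and Nowak (2022). Foster, Krishnamurthy and Luo (2019) used the principle that testing a model can be cheaper than fitting it, for linear contextual bandits with well-conditioned contexts. We need no conditioning or gap assumption.

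**Techniques.** Our voting rule is weighted majority (Littlestone and Warmuth 1994). Our dimension is a variant of the eluder dimension (Russo and Van Roy 2013). The audit combines log-barrier exploration, as in inverse-gap weighting (Foster and Rakhlin 2020), with constraint sampling in the spirit of Clarkson (1995). The random block lengths follow Levin's work-investment strategy (see Goldreich 2017). Lemma 4 is a form of the sparsity theorem for parallel greedy spanners (Haeupler, Hershkowitz and Tan 2023; Bodwin et al. 2025), and we include a short proof.

### 1.3 Notations and Organization

**Notations.** Let $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $L=\ln(4NT)$. The symbols $\lesssim$, $O$ and $\Omega$ hide absolute constants, and $\tilde O$ also hides powers of $L$. A maximum over the empty set is zero. We assume $T\ge NK$, since otherwise our upper bounds are trivial.

**Organization.** Section 2 defines the problem. Section 3 presents the policy and treats the hierarchy. Section 4 treats arbitrary libraries, and Section 5 concludes. Proofs are in the supplement.

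## 2. Problem Formulation

Let $K\le N$ and $E=[N]\times[K]$. A *pair* $e=(i,k)\in E$ has a known revenue $r_e=r_i\in[0,1]$ and an unknown attraction $v_e\in(0,1]$. A *display* is a matching $M\subseteq E$. For any $x\in\mathbb R^E$, write $x(M)=\sum_{e\in M}x_e$.

A customer shown $M$ buys $e\in M$ with probability $v_e/(1+v(M))$ and otherwise buys nothing. The platform observes the choice. The expected revenue and its optimum are
$$R(M,v)=\frac{\sum_{e\in M}r_ev_e}{1+v(M)},\qquad \lambda^\star=\max_M R(M,v).$$
$\mathrm{Regret}(T)$ is the expected sum of $\lambda^\star-R(M,v)$ over the displays shown to $T$ customers.

We will often use the identity
$$(1+v(M))\,(z-R(M,v))=z-\sum_{e\in M}(r_e-z)v_e\qquad(z\in\mathbb R).\tag{1}$$
For any positive matrix $U$ and $\lambda=\max_M R(M,U)$, applying (1) to subsets of $M$ gives
$$\sum_{e\in M}(r_e-\lambda)_+U_e\le\lambda\le1\qquad\text{for every display }M.\tag{2}$$
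A display that is optimal for $U$ attains $\lambda$ in (2) and has $r_e\ge\lambda$ on all its pairs.

### 2.1 Nearly Multiplicative Position Effects

A *line* is a product or a position. For $0\le s\le K-1$ and $\rho\ge0$, we say $v\in\mathcal V_{s,\rho}$ if there are positive numbers $u_i,\theta_k$ and a set $X^\circ$ of at most $s$ lines such that
$$|\ln v_{i,k}-\ln(u_i\theta_k)|\le\rho\qquad\text{whenever } i,k\notin X^\circ.$$
Attractions on the lines of $X^\circ$ are arbitrary. This covers brands that ignore rank, slots that suit particular products, and isolated synergies. The class $\mathcal V_{0,0}$ is the multiplicative model. The class $\mathcal V_{K-1,0}$ is the general model, because a single column is always multiplicative.

### 2.2 Libraries of Position Effects Models

A *model* is any nonempty set $\mathcal V\subseteq(0,\infty)^E$. Its misfit is
$$\operatorname{dist}(v,\mathcal V)=\inf_{w\in\mathcal V}\max_e|\ln(v_e/w_e)|.$$
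A *library* is a countable list of models $\mathcal V_j$ with description lengths $\ell_j$ satisfying $\sum_j\exp(-\ell_j)\le1$.

Fix $\kappa\ge1$. A pair $e$ is *$\alpha$-free* of a set $S\subseteq E$ if some $w,w'\in\mathcal V$ satisfy
$$|\ln(w_f/w'_f)|\le\alpha\ \text{ for all } f\in S,\qquad |\ln(w_e/w'_e)|>\kappa\alpha.$$
The *extrapolation dimension* $\dim_\kappa\mathcal V$ is the largest value of $\sum_t|M_t|$ over all $\alpha>0$ and all sequences of displays in which every pair of $M_t$ is $\alpha$-free of $M_1\cup\dots\cup M_{t-1}$.

A single matrix has dimension $0$, and every model has dimension at most $NK$. Our applications, and the summary in Section 1.1, use
$$\kappa_0=2\lceil\log_2(4(N+K))\rceil=O(L).$$
With this choice the multiplicative model has dimension $\tilde O(N)$ (Lemma 6).

## 3. Algorithm Design and Regret Analysis for Nearly Multiplicative Effects

The Forecast-and-Audit (FA) policy has two parts. A *forecaster* predicts the attractions and holds a credit $Z\in[0,1]$, which falls when its predictions are contradicted. The policy acts on the predictions and audits them. When the credit runs out, the policy restarts with twice the tolerance.

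An *epoch* shows one display repeatedly until a customer buys nothing. A *block* consists of $b$ epochs with the same display, where $b\in[T]$ is drawn independently with $\mathbb P(b\ge x)=1/x$ for $x\in[T]$.

> **Algorithm 1: Forecast-and-Audit**
>
> Let $\eta_0$ be the smallest power of two that is at least $\sqrt{N/T}$. Run one *phase* for each $\eta=\eta_0,2\eta_0,4\eta_0,\dots$, until $T$ customers have been served.
>
> At the start of a phase, discard all data, reset the forecaster, and set $\epsilon=\kappa\eta$ and $Q=\eta^2T/N$. If $\epsilon>1/8$, show any display from then on. Otherwise repeat the following *step* while $Z\ge\exp(-Q)$ and all intervals $I_e$ (defined below) are nonempty.
>
> 1. Form the forecast $U$. Compute $\lambda=\max_M R(M,U)$ and a maximizer $M^{\rm gr}$.
> 2. Set $W_e=(r_e-\lambda-\epsilon)_+U_e$ and $g=\lambda+\epsilon-\max_M W(M)$. By (2), $g\ge\epsilon$.
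> 3. Show $M^{\rm gr}$ to one customer, and toss a fair coin.
> 4. On heads, run a block with $M^{\rm gr}$ if that customer bought nothing. On tails, with probability $\epsilon/g$, run a block with the display $M^{\rm au}=\mathrm{Audit}(W,g)$.
> 5. Update the intervals and the forecaster.

**Measurements.** Let $n_e$ be the number of block epochs in the current phase that contained $e$, and let $c_e$ be the number of purchases of $e$ in them. Put $\Lambda=432L$.

The *levels* are $\alpha\in\{\eta,2\eta,\dots,1/8\}$, and there are at most $L$ of them. Pair $e$ *reaches* level $\alpha$ at the end of the first block after which
$$c_e\ge c(\alpha):=16\Lambda/\alpha^2.$$
At that time we record $y_{e,\alpha}=\ln(c_e/n_e)$. A pair is *calibrated* once it reaches level $1/8$, and it then has the interval
$$I_e=[\underline y_e,\overline y_e]=\bigcap_{\alpha\text{ reached}}[y_{e,\alpha}-2\alpha,\ y_{e,\alpha}+2\alpha].$$
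The forecaster supplies $U_e$ for calibrated pairs. For all other pairs we set $U_e=\min\{1,1089\Lambda/n_e\}$, with $U_e=1$ if $n_e=0$.

A phase is *clean* as long as $|\sqrt{c_e}-\sqrt{n_ev_e}|\le\sqrt\Lambda$ has held for every $e$ after every block.

**Lemma 1 (Accuracy).** *A phase stays clean with probability at least $1-1/T$. While it is clean, uncalibrated pairs have $v_e\le U_e$. Moreover, if $e$ has reached level $\alpha$, then $|y_{e,\alpha}-\ln v_e|\le\alpha$ and*
$$[\ln v_e-\eta,\ \ln v_e+\eta]\subseteq I_e\subseteq[\ln v_e-3\alpha,\ \ln v_e+3\alpha].\tag{3}$$

A block has at most $L$ epochs on average, yet it has a useful chance of reaching every level.

**Lemma 2 (Long blocks).** *For every level $\alpha$, a block whose display contains $e$ produces at least $c(\alpha)$ purchases of $e$ with probability at least $v_e/(6c(\alpha))-1/T$.*

**Accountable forecasters.** Consider a forecast $U_e$ for a calibrated pair, made before a block. The pair *exposes* this forecast if the block brings it to a new level $\alpha$ with
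$$\ln U_e>y_{e,\alpha}+6\kappa\alpha.$$
A forecaster is *accountable* if the following hold whenever $Z>0$ and the intervals remain nonempty.

- **(F1)** $\ln U_e\in I_e$ for every calibrated pair.
- **(F2)** If a block raises $\underline y_e$ above $\ln U_e$ for a previously calibrated pair, then $Z$ falls by a factor of at least two.
- **(F3)** If $m\ge0$ pairs expose their forecasts in a step, then $Z$ is multiplied by at most $\exp(-m/(4N))$.

One underestimate thus costs about as much credit as $N$ overestimates. This reflects their costs in regret: an overestimate matters only when the pair is displayed, whereas an underestimate must be searched for.

**The path forecaster.** This forecaster keeps a set $X$ of exempt lines, initially empty. It forms a directed graph on the lines outside $X$. Each calibrated pair $e=(i,k)$ avoiding $X$ gives an arc $i\to k$ of length $\overline y_e$ and an arc $k\to i$ of length $-\underline y_e$.

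For such a pair, $\ln U_e$ is the least length of a walk from $i$ to $k$ with at most $\kappa$ arcs. For a calibrated pair that meets $X$, it sets $\ln U_e=\overline y_e$.

The credit starts at $1$ and is multiplied by $\exp(-1/N)$ for each exposing pair. After each block, while there is a negative closed walk with at most $\kappa+1$ arcs, the forecaster adds that walk's lines to $X$ and halves $Z$. We call this a *deletion*.

**FA-Path** is Algorithm 1 with this forecaster and $\kappa=\kappa_0$.

### 3.1 The Audit Subroutine

The audit receives $g>0$ and weights $W\ge0$ with $\mathrm{opt}(W):=\max_M W(M)\le1$. Let $\mathcal P$ be the set of nonnegative $N\times K$ matrices whose row and column sums are at most one. Every point of $\mathcal P$ is the vector of marginals of a random display.

> **Algorithm 2: Audit$(W,g)$**
>
> Set $B=40NL$, $\gamma=g/(2B)$ and $J=\lceil2L\rceil$. Give each pair $e$ exactly $\lceil KW_e\rceil$ *tickets*. If there are no tickets, return the empty display. For rounds $h=1,\dots,J$, while the set $H$ of remaining tickets is nonempty:
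>
> 1. Throw the tickets independently and uniformly into $m=\max\{1,\lfloor|H|/B\rfloor\}$ bins. Let $\mu^j_e$ count the tickets of $e$ in bin $j$.
> 2. For each bin, let $x^j$ maximize $\sum_eW_ex_e+\gamma\sum_e\mu_e^j\ln x_e$ over $\mathcal P$. Let $p^j_i,q^j_k\ge0$ be the multipliers of the row and column constraints. Define the slacks $\xi^j_{i,k}=p^j_i+q^j_k-W_{i,k}$.
> 3. Let $\xi^{(h)}=\frac1m\sum_j\xi^j$. A ticket of $e$ in bin $j$ is *served* if $\xi_e^j\le8\xi_e^{(h)}$. Remove the served tickets.
>
> Choose one of the executed rounds uniformly, and then one of its bins $j$ uniformly. Draw a display with marginals $x^j$, drop its pairs with $W_e=0$, and return it.

**Lemma 3 (Audit).** *The output $M$ satisfies $\mathbb E\,W(M)\ge\mathrm{opt}(W)-g$. For every display $M^\star$ and every $\delta\in[0,1]^E$,*
$$\mathbb E\Big[\max_{e\in M}W_e\delta_e^2\Big]\ \gtrsim\ \frac{g}{NL^3}\Big(\sum_{e\in M^\star}W_e(1+\delta_e)-\mathrm{opt}(W)-g\Big)_+.\tag{4}$$

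Here $\delta_e$ represents the relative underestimate of pair $e$, and $W_e\delta_e^2$ is essentially the chance that a block detects it. With a sum in place of the maximum, (4) would follow from a single log-barrier program. That version could lose a factor $K$, since many detections in one block refute the forecast only once.

Each step of FA-Path needs Bellman–Ford computations, one static display optimization (Chen et al. 2026, Section 4.1), $O(KL)$ concave maximizations over $\mathcal P$, and one decomposition into matchings. We treat the concave programs as solved exactly.

### 3.2 Regret Analysis

The audit makes every phase safe, whether or not the forecaster's model is correct.

**Proposition 1 (Safety).** *Fix any accountable forecaster and any $v\in(0,1]^E$.*

1. *The expected regret of the phase with tolerance $\eta$ is $O(L^5\kappa\eta T+L^3NK)$.*
2. *Let $\bar\eta\ge\sqrt{N/T}$. Suppose that every phase with $\eta\ge\bar\eta$ keeps $Z\ge\exp(-Q)$ while it is clean. Then $\mathrm{Regret}(T)=O(L^5\kappa\bar\eta T+L^4NK)$.*

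It remains to bound the credit that the path forecaster loses. The next lemma limits the number of exposures.

**Lemma 4 (Few long pairs).** *Let $M_1,M_2,\dots$ be matchings on $n\le N+K$ vertices. Suppose the endpoints of each edge of $M_t$ are at distance greater than $\kappa_0$ in $M_1\cup\dots\cup M_{t-1}$. Then $\sum_t|M_t|\le4n\ln n$.*

**Lemma 5 (Path forecaster).** *The path forecaster is accountable. If $\kappa=\kappa_0$, $v\in\mathcal V_{s,\rho}$ and $\eta\ge\rho$, then $\ln(1/Z)\lesssim(s+1)L^2$ while the phase is clean.*

**Theorem 1.** *FA-Path uses only $N$, $K$, $T$ and the revenues. For every $s$, every $\rho$ and every $v\in\mathcal V_{s,\rho}$,*
$$\mathrm{Regret}(T)\ \lesssim\ L^7\Big(\min\big\{\sqrt{(s+1)NT}+\rho T,\ \sqrt{KNT}\big\}+NK\Big).$$

**Theorem 2.** *Let $N\ge8$, $0\le s\le K-1$ and $\rho\ge0$, and let all revenues be one. For every policy, even one that knows $s$ and $\rho$,*
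$$\sup_{v\in\mathcal V_{s,\rho}}\mathrm{Regret}(T)\ \ge\ \frac1{256}\min\big\{\sqrt{(s+1)NT}+\rho T,\ \sqrt{KNT}\big\}.$$

The two bounds match up to logarithms whenever $T\ge NK^2/(s+1)$. In that range, knowing $s$ and $\rho$ improves the worst-case regret by at most a polylogarithmic factor.

## 4. Algorithm Design and Regret Analysis for Arbitrary Libraries

Proposition 1 does not use multiplicative structure. We can therefore treat any library by changing only the forecaster.

**The voting forecaster.** For each model, define
$$\mathcal C_j=\{w\in\mathcal V_j:\ \ln w_e\in I_e\text{ for all calibrated }e\},\qquad U_e^j=\sup_{w\in\mathcal C_j}w_e.$$
In each step, model $j$ receives one *charge* for each pair that exposes its forecast $U^j_e$. Its weight is zero if $\mathcal C_j$ is empty, and otherwise equals
$$\exp\big(-\ell_j-(\text{charges so far})/N\big).$$
The credit $Z$ is the total weight. The forecast $U_e$ is a weighted median of the $U_e^j$. Thus the models with $U_e^j\le U_e$ carry at least half the weight, and so do those with $U_e^j\ge U_e$.

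**FA-Vote** is Algorithm 1 with this forecaster. We make no efficiency claim for large libraries.

### 4.1 Regret Analysis

**Theorem 3 (Oracle inequality).** *Fix a library and $\kappa\ge1$, and let $D_j=\dim_\kappa\mathcal V_j$. For every $v\in(0,1]^E$, FA-Vote satisfies*
$$\mathrm{Regret}(T)\ \lesssim\ \kappa L^6\inf_j\Big\{\sqrt{(N+D_j+N\ell_j)T}+T\operatorname{dist}(v,\mathcal V_j)\Big\}+L^4NK.$$

Many models of heterogeneous position effects are multiplicative piece by piece. For these, the extrapolation dimension is at most the parameter count, up to a logarithm.

**Lemma 6.** *Partition $E$ into patches, and let patch $p$ meet $n_p$ lines. Let $\mathcal V$ contain the matrices that are multiplicative on each patch, with separate parameters for each patch. Then $\dim_{\kappa_0}\mathcal V\le4\sum_pn_p\ln n_p$.*

**Corollary 1.** *One policy attains all the following bounds simultaneously, up to logarithmic factors and an additive $\tilde O(NK)$. Its regret also never exceeds $\tilde O(\sqrt{KNT})$.*

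1. *Tiers. Suppose $v_{i,k}=u_i\theta_{\mathrm{tier}(i),k}$, with $s$ tiers that are consecutive in a known ordering of the products, such as price. With $s$ and the cut points unknown, the regret is $\sqrt{sNT}$.*
2. *Candidate segmentations. If instead the $s$ tiers form one of $m$ given partitions, the regret is $\sqrt{(N+sK+N\ln m)T}$.*
3. *Zones. Suppose $v_{i,k}=u_{i,\mathrm{zone}(k)}\theta_k$, with $s$ unknown intervals of positions as zones. The regret is $\sqrt{sNT}$.*
4. *Smooth synergies. Suppose $\ln v_{i,k}=\ln\theta_k+h_i(k/K)$, where $|h_i(x)-h_i(x')|\le A|x-x'|^\beta$ for unknown $A>0$ and $\beta\in(0,1]$. The regret is*
$$\sqrt{NT}+A^{\frac1{2\beta+1}}N^{\frac\beta{2\beta+1}}T^{\frac{\beta+1}{2\beta+1}}.$$

Each term of the oracle inequality is needed.

**Proposition 2.** *Let $N\ge8$, $\kappa\ge2$, $1\le m\le K$ and $\rho>0$, and let all revenues be one. There exist:*

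1. *a model of dimension at most $(m+1)N$ with minimax regret $\Omega(\sqrt{mNT})$;*
2. *a library of single matrices, each with $\ell_j=m\ln N$, whose union has minimax regret $\Omega(\sqrt{mNT})$;*
3. *a single matrix whose $\rho$-neighborhood has minimax regret $\Omega(\min\{\rho T,\sqrt{KNT}\})$;*
4. *a model of dimension at most $2K$ with minimax regret $\Omega(NK)$.*

## 5. Conclusion

A platform does not have to choose its model of position effects in advance. By auditing its own forecasts, one policy attains the optimal rate throughout the range from multiplicative to general effects, and another competes with every model in an arbitrary library.

Three limitations remain. First, the additive $NK$ term is necessary in Theorem 3, but we have not shown that it is necessary in Theorem 1. Second, the extrapolation dimension is a worst-case notion and can exceed the parameter count, as it does for tiers with unrestricted unknown membership. Third, our policies occasionally repeat a display for a long time, and their constants and logarithmic factors are not tuned for practice.

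## References

Agarwal A, Luo H, Neyshabur B, Schapire RE (2017) Corralling a band of bandit algorithms. *COLT*.

Agrawal S, Avadhanula V, Goyal V, Zeevi A (2019) MNL-bandit: A dynamic learning approach to assortment selection. *Operations Research* 67(5):1453–1485.

Bodwin G, Haeupler B, Hershkowitz DE, Tan Z (2025) Simple length-constrained expander decompositions. Preprint.

Chen X, Dai S, Lyu J, Zhou Y (2026) Learning in position-aware multinomial logit bandits: From multiplicative to general position effects. arXiv:2605.17238.

Chen X, Wang Y (2018) A note on a tight lower bound for capacitated MNL-bandit assortment selection models. *Operations Research Letters* 46(5):534–537.

Clarkson KL (1995) Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM* 42(2):488–499.

Foster DJ, Krishnamurthy A, Luo H (2019) Model selection for contextual bandits. *NeurIPS*.

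Foster DJ, Rakhlin A (2020) Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.

Goldreich O (2017) *Introduction to Property Testing*. Cambridge University Press.

Grant JA, Leslie DS (2023) Learning to rank under multinomial logit choice. *Journal of Machine Learning Research* 24. arXiv:2009.03207.

Haeupler B, Hershkowitz DE, Tan Z (2023) Parallel greedy spanners. arXiv:2304.08892.

Lattimore T (2015) The Pareto regret frontier for bandits. *NeurIPS*.

Littlestone N, Warmuth MK (1994) The weighted majority algorithm. *Information and Computation* 108(2):212–261.

Locatelli A, Carpentier A (2018) Adaptivity to smoothness in X-armed bandits. *COLT*.

Luo Y, Sun WW, Liu Y (2025) Rate-optimal online learning for dynamic assortment selection with positioning. *Operations Research*.

Marinov TV, Zimmert J (2021) The Pareto frontier of model selection for general contextual bandits. *NeurIPS*.

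Pacchiano A, Dann C, Gentile C, Bartlett P (2020) Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045.

Russo D, Van Roy B (2013) Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.

Sentenac F, Yi J, Calauzènes C, Perchet V, Vojnovic M (2021) Pure exploration and regret minimization in matching bandits. *ICML*.

Wenocur RS, Dudley RM (1981) Some special Vapnik–Chervonenkis classes. *Discrete Mathematics* 33(3):313–318.

Zhu Y, Nowak R (2022) Pareto optimal model selection in linear bandits. *AISTATS*.

---

# Supplementary Materials

## EC.1 Technical Lemmas

We use three standard facts.

**Lemma EC.1 (Epochs; Agrawal et al. 2019).** *Conditionally on the past, an epoch with display $M$ has expected length $1+v(M)$. The number of purchases of each $e\in M$ is geometric on $\{0,1,\dots\}$, with mean $v_e$ and variance $v_e(1+v_e)$.*

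**Lemma EC.2 (Binomial tail).** *If $Y$ is binomial and $x\ge0$, then $\mathbb P(Y>2\mathbb EY+x)\le\exp(-x)$.*

This follows from $\mathbb E\exp(Y)\le\exp(2\mathbb EY)$.

**Lemma EC.3 (Threshold sets).** *Let $\mathcal F$ be a vector space of real functions on $E$ with dimension at most $d$, and let $f_0$ be a fixed function. There are at most $(|E|+1)^d$ sets of the form $\{e:f(e)+f_0(e)>0\}$ with $f\in\mathcal F$.*

These sets have VC dimension at most $d$ (Wenocur and Dudley 1981), so the Sauer–Shelah lemma applies.

## EC.2 Proofs Omitted in Section 3

Each step serves at least one customer, so a phase has at most $T$ steps. In the analysis, we let the final step finish even if it runs past the horizon. This can only increase the regret.

### EC.2.1 Proofs of Lemmas 1 and 2

*Lemma 1.* For a fixed pair, the successive epoch counts are independent geometric variables $Y$ with mean $v=v_e\le1$. For $|t|\le1/4$, put $w=v(\exp(t)-1)$. Then $|w|\le1.2v|t|$, and
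$$\ln\mathbb E\exp(tY)=-\ln(1-w)\le w+w^2\le vt+3vt^2.$$
Let $c$ be the sum of the first $n$ counts. Chernoff's bound with $t=\pm\min\{1/4,\sqrt{x/(3nv)}\}$ gives
$$|c-nv|\le\sqrt{12nvx}+8x$$
with probability at least $1-2\exp(-x)$. Considering $nv\ge x$ and $nv<x$ separately, this implies
$$|\sqrt c-\sqrt{nv}|\le\min\Big\{\frac{|c-nv|}{\sqrt{nv}},\sqrt{|c-nv|}\Big\}\le12\sqrt x.$$
Take $x=3L$ and a union bound over $e\in E$ and $n\le T^2$. The phase stays clean with probability at least $1-1/T$.

In a clean phase, an uncalibrated pair has $c_e<1024\Lambda$. Hence $n_ev_e\le1089\Lambda$ and $v_e\le U_e$. If $c_e\ge c(\alpha)$, then $|\sqrt{n_ev_e/c_e}-1|\le\alpha/4$, so $|y_{e,\alpha}-\ln v_e|\le\alpha$. The inclusions (3) follow because every level is at least $\eta$. ∎

*Lemma 2.* Let $x=\lceil2c(\alpha)/v_e\rceil\le3c(\alpha)/v_e$. If $x>T$, the claimed bound is negative. Otherwise the block has at least $x$ epochs with probability $1/x$. By Chebyshev's inequality, these epochs give fewer than $c(\alpha)$ purchases with probability at most $8/(xv_e)\le1/2$. The success probability is therefore at least $1/(2x)\ge v_e/(6c(\alpha))$. ∎

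### EC.2.2 Proof of Lemma 3

If $W=0$, both claims are immediate. Otherwise, each display holds at most $K\,\mathrm{opt}(W)+K\le2K$ tickets. Since $E$ is a union of $N$ displays, there are at most $2NK$ tickets in all.

**Step I: duality.** Write $|\mu^j|$ for the number of tickets in bin $j$. The optimality conditions give
$$\xi_e^j\ge0,\qquad x_e^j\xi_e^j=\gamma\mu_e^j,\qquad \sum_ip_i^j+\sum_kq_k^j=\langle W,x^j\rangle+\gamma|\mu^j|.\tag{5}$$
Hence every display $M'$ satisfies
$$W(M')+\xi^j(M')\le\langle W,x^j\rangle+\gamma|\mu^j|.\tag{6}$$
In each round, the average bin size is at most $2B$, and $2B\gamma=g$. Averaging (6) with a maximizer $M'$ of $W$ proves $\mathbb E\,W(M)\ge\mathrm{opt}(W)-g$.

Let $\bar\xi$ be the average of $\xi^{(h)}$ over the executed rounds. Averaging (6) with $M'=M^\star$, and using $\langle W,x^j\rangle\le\mathrm{opt}(W)$, gives
$$W(M^\star)+\bar\xi(M^\star)\le\mathrm{opt}(W)+g.\tag{7}$$

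**Step II: each round serves half the tickets.** Condition on the remaining set $H$. If $m=1$, every ticket is served. Suppose $m\ge2$, so that $m\le|H|/B\le K/(20L)$.

The unserved tickets of bin $j$ are those whose pairs lie in
$$S_j=\{e:\xi_e^j>8\xi_e^{(h)}\}.$$
Each $S_j$ has the form $\{(i,k):p_i+q_k+7W_{i,k}>0\}$ for some real vectors $p,q$. By Lemma EC.3, there are at most $(NK+1)^{N+K}\le\exp(2NL)$ sets of this form. This family does not depend on the random bins.

For a set $S$ in the family, let $H_S$ be the tickets in $H$ whose pairs lie in $S$. Apply Lemma EC.2 with $x=B/4$ and take a union bound. Except with probability $K\exp(-8NL)\le\exp(-7L)$, every bin contains at most $2|H_S|/m+B/4$ tickets of $H_S$, for every such $S$.

By Markov's inequality, each pair lies in at most $m/8$ of the sets $S_j$. The number of unserved tickets is therefore at most
$$\sum_j\Big(\frac{2|H_{S_j}|}{m}+\frac B4\Big)\le\frac{|H|}4+\frac{|H|}4=\frac{|H|}2.$$

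**Step III: the tickets of $M^\star$ are spread out.** If $m\ge2$, Lemma EC.2 with $x=K/m\ge20L$ shows that every bin contains at most $5K/m$ tickets of $M^\star$, except with probability $K\exp(-20L)$. If $m=1$, this bound holds surely.

With probability at least $1-2J\exp(-7L)\ge1/2$, the conclusions of Steps II and III hold in every round. Since $2^J>2NK$, every ticket is then served in some round. We condition on such an outcome of the bins.

**Step IV: the detection rate.** Let $F=\{e\in M^\star:W_e\delta_e>\bar\xi_e\}$. Suppose a ticket of $e\in F$ is served in bin $j$ of round $h$. By (5),
$$x_e^j\ge\frac\gamma{\xi_e^j}\ge\frac\gamma{8\xi_e^{(h)}}\ge\frac\gamma{8J\bar\xi_e}\ge\frac\gamma{8JW_e\delta_e}.$$
If this bin is chosen, the expected maximum in (4) is thus at least $x_e^jW_e\delta_e^2\ge\gamma\delta_e/(8J)$.

The bin holds at most $5K/m$ such tickets, and a maximum is at least an average. So this conditional expectation is at least
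$$\frac m{5K}\cdot\frac\gamma{8J}\sum_{\text{tickets of }F\text{ served in the bin}}\delta_e.$$
The bin is chosen with probability at least $1/(Jm)$. Each pair has at least $KW_e$ tickets, and each ticket is served once. Summing over rounds and bins gives the lower bound $\frac\gamma{40J^2}\sum_{e\in F}W_e\delta_e$.

Finally, by the definition of $F$ and (7),
$$\sum_{e\in F}W_e\delta_e\ge\sum_{e\in M^\star}(W_e\delta_e-\bar\xi_e)\ge\sum_{e\in M^\star}W_e(1+\delta_e)-\mathrm{opt}(W)-g.$$
Removing the conditioning loses a factor of two. Since $\gamma/J^2\gtrsim g/(NL^3)$, this proves (4). ∎

### EC.2.3 Proof of Proposition 1

If $\epsilon>1/8$, part 1 is trivial. Otherwise fix a step $t$ that starts while the phase is clean. In Steps I–III, all probabilities and expectations are conditional on the past. Let $M_t$ be the display of the step's block, with $M_t=\varnothing$ if there is no block.

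Put $d_e=\ln(v_e/U_e)$. By Lemma 1 and (F1), uncalibrated pairs have $d_e\le0$, and calibrated pairs have $|d_e|\le3/8$. In particular, $v\le2U$. We single out two kinds of calibrated pairs.

- A pair is *low* if $d_e\ge4\eta$. Let $\alpha_e$ be the level with $4\alpha_e\le d_e<8\alpha_e$.
- A pair is *high* if $-d_e\ge8\kappa\eta$. Let $\alpha_e$ be the level with $8\kappa\alpha_e\le-d_e<16\kappa\alpha_e$.

A low or high pair is *hit* if the block produces at least $c(\alpha_e)$ purchases of it. Define
$$Y_t=\mathbf 1\{\text{some low pair is hit}\}+\frac{\#\{\text{high pairs hit}\}}N\le2,\qquad S_t=\sum_{e\in M_t\text{ uncalibrated}}U_e.$$

**Step I: regret of one step.** Let
$$\Gamma=(\lambda^\star-\lambda)_+,\qquad \Psi(M)=\sum_{e\in M}(r_e-\lambda)_+(U_e-v_e)_+.$$
Suppose $z\ge\lambda$ and $r_e\ge z$ on $M$. By Lemma EC.1 and (1), the expected regret of an epoch with $M$ is at most
$$(1+v(M))\,\Gamma+\Big[z-\sum_{e\in M}(r_e-z)U_e\Big]+\Psi(M).\tag{8}$$

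For $M^{\rm gr}$, take $z=\lambda$. The bracket vanishes. The step's first customer thus has regret at most $\Gamma+\Psi(M^{\rm gr})/(1+v(M^{\rm gr}))$. The block with $M^{\rm gr}$ is run with probability $1/(2+2v(M^{\rm gr}))$.

For $M^{\rm au}$, take $z=\lambda+\epsilon$. The bracket equals $\lambda+\epsilon-W(M^{\rm au})$, whose mean is at most $2g$ by Lemma 3. By (2), the bracket is also at least
$$\epsilon(1+U(M^{\rm au}))\ge\epsilon(1+v(M^{\rm au}))/2.$$
Hence $\mathbb E[1+v(M^{\rm au})]\le4g/\epsilon$. This block is run with probability $\epsilon/(2g)$.

Since $\mathbb Eb\le L$, adding the three contributions gives
$$\mathbb E[\text{regret of step }t]\le4L\big(\Gamma+\epsilon+\mathbb E\Psi(M_t)\big).\tag{9}$$

**Step II: underestimates.** Suppose $\Gamma>9\epsilon$, and let $M^\star$ be optimal for $v$. Set $\delta_e=v_e/U_e-1$ for low pairs and $\delta_e=0$ otherwise. Then $\delta\in[0,1]^E$ and $v_e\le U_e(1+\delta_e+8\eta)$ for every pair.

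On $M^\star$ we have $r_e\ge\lambda^\star>\lambda+\epsilon$. Using $W(M^\star)\le1$,
$$\sum_{e\in M^\star}W_e(1+\delta_e)\ge\sum_{e\in M^\star}(r_e-\lambda^\star)v_e-8\eta\ge\lambda^\star-8\epsilon.$$
Because $\mathrm{opt}(W)+g=\lambda+\epsilon$, the parenthesis in (4) is at least $\Gamma-9\epsilon$.

For a low pair, $W_e\le v_e$ and $\delta_e\le16\alpha_e$. So $W_e\delta_e^2\lesssim Lv_e/c(\alpha_e)$. Apply Lemma 2 to the pair of $M^{\rm au}$ that maximizes $W_e\delta_e^2$, and then apply Lemma 3:
$$\mathbb P(\text{some low pair is hit})+\frac1T\ \gtrsim\ \frac\epsilon g\cdot\frac g{NL^4}(\Gamma-9\epsilon).$$
Whether or not $\Gamma>9\epsilon$, it follows that
$$\Gamma\lesssim\epsilon+\frac{NL^4}\epsilon\Big(\mathbb EY_t+\frac1T\Big).\tag{10}$$

**Step III: overestimates.** Uncalibrated pairs contribute at most $S_t$ to $\Psi(M_t)$. A calibrated pair that is not high has $(U_e-v_e)_+\le8\epsilon U_e$. By (2), these pairs contribute at most $8\epsilon$ in total. For a high pair,
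$$U_e-v_e\le U_e|d_e|\le\frac{U_ed_e^2}{8\epsilon}\lesssim\frac{\kappa^2L}\epsilon\cdot\frac{v_e}{c(\alpha_e)}.$$
Apply Lemma 2 to each of the at most $N$ high pairs in $M_t$. This gives
$$\mathbb E\Psi(M_t)\lesssim\epsilon+\mathbb ES_t+\frac{\kappa^2NL}\epsilon\Big(\mathbb EY_t+\frac1T\Big).\tag{11}$$

**Step IV: summing over the phase.** Let $\tau\le T$ be the number of steps that start while the phase is clean. For $t<\tau$, the phase is still clean after step $t$, which has two consequences.

- If a low pair is hit, (3) gives $\underline y_e\ge\ln v_e-3\alpha_e>\ln U_e$. So (F2) applies.
- A high pair cannot have reached level $\alpha_e$ earlier, by (3) and (F1). If it is hit, it reaches that level with $\ln U_e\ge y_{e,\alpha_e}+(8\kappa-1)\alpha_e$. It therefore exposes its forecast, and (F3) applies.

Thus $\ln Z$ falls by at least $Y_t/8$. The credit starts at no more than $1$ and is at least $\exp(-Q)$ when step $\tau$ begins. Since $Q\ge1$,
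$$\sum_{t\le\tau}Y_t\le8Q+2\le10Q.$$
Each block containing $e$ increases $n_e$, so
$$\sum_{t\le\tau}S_t\le NK\Big(1+1089\Lambda\sum_{n\le T}\frac1n\Big)\lesssim L^2NK.$$

The event $\{t\le\tau\}$ is determined before step $t$. We may therefore sum (9)–(11) and take expectations. The first $\tau$ steps have expected regret at most a constant times
$$L\epsilon T+\frac{L^5\kappa^2NQ}\epsilon+L^3NK\lesssim L^5\kappa\eta T+L^3NK.$$
Later steps occur with probability at most $1/T$ and add at most $1$ to the expected regret. This proves part 1.

For part 2, let $\eta^\star<2\bar\eta$ be the smallest power of two that is at least $\bar\eta$. If $\kappa\eta^\star>1/8$, the bound is trivial. Otherwise the phase $\eta^\star$ lasts until the horizon unless it ceases to be clean. Later phases thus add at most $1$ to the expected regret. Summing part 1 over the at most $L$ phases with $\eta\le\eta^\star$ completes the proof. ∎

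### EC.2.4 Proof of Lemma 4

Let $h=\kappa_0/2$, so that $n2^{-h}\le1/4$. Let $d$ denote distance in the current graph, and put
$$\phi(a)=\sum_x2^{-d(x,a)}\in[1,n].$$
These numbers never decrease as edges are added.

Take an edge $\{a,a'\}\in M_t$ with $\phi(a)\le\phi(a')$, just before $M_t$ is added. If $d(x,a')\le h$, then $d(x,a)\ge h+1$ before the addition and $d(x,a)\le d(x,a')+1$ after it. The term of $x$ in $\phi(a)$ thus grows by at least $2^{-d(x,a')-1}-2^{-h-1}$. For all other $x$ this expression is negative, so the same bound holds. Hence $\phi(a)$ grows by at least
$$\phi(a')/2-1/8\ge3\phi(a)/8.$$
The edges of $M_t$ have distinct endpoints. So $\sum_a\ln\phi(a)$ grows by at least $|M_t|\ln(11/8)\ge|M_t|/4$. This sum stays in $[0,n\ln n]$. ∎

### EC.2.5 Proofs of Lemma 5 and Theorem 1

**Accountability.** Property (F3) holds by construction. For pairs that meet $X$, (F1) is immediate, and the premise of (F2) would make $I_e$ empty.

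Now let $e=(i,k)$ avoid $X$. The direct arc gives $\ln U_e\le\overline y_e$. If $\ln U_e<\underline y_e$, the walk defining $U_e$ and the arc $k\to i$ would form a negative closed walk with at most $\kappa+1$ arcs. No such walk exists at the start of a step, which proves (F1). Arc lengths only decrease. So if a block raises $\underline y_e$ above $\ln U_e$, such a walk appears and a deletion follows. This proves (F2).

**Deletions.** Let $v\in\mathcal V_{s,\rho}$ and $\eta\ge\rho$, and suppose the phase is clean. By (3), $\ln(u_i\theta_k)\in I_{i,k}$ for every calibrated pair avoiding $X^\circ$. Along a closed walk avoiding $X^\circ$, the alternating sum of these logarithms is zero, so the walk has nonnegative length.

Each deletion therefore adds a new line of $X^\circ$ to $X$. There are at most $s$ deletions, and $|X|\le s(\kappa+1)$.

**Exposures.** Fix a level $\alpha$. Steps with a deletion account for at most $sK$ exposures at this level. Pairs that meet $X$ account for at most $s(\kappa+1)N$, because a pair reaches a level only once. The remaining exposures fall into at most $s+1$ runs of steps, with $X$ constant in each run.

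Take one such exposure, at $e=(i,k)$. Suppose that $i$ and $k$ are joined by a path of at most $\kappa$ pairs, all of which avoid $X$ and reached level $\alpha$ in earlier steps. Before the block, its length from $i$ to $k$ is at least $\ln U_e>y_{e,\alpha}+6\kappa\alpha$. Each of its intervals has width at most $4\alpha$, so its length from $k$ to $i$ is less than $-y_{e,\alpha}-2\kappa\alpha$.

After the block, the arc $i\to k$ has length at most $y_{e,\alpha}+2\alpha$. This closes a negative walk, although the step has no deletion. So no such path exists.

Lemma 4 now bounds the exposures of each run by $O(NL)$. There are $O((s+1)NL)$ exposures per level and at most $L$ levels. Hence $\ln(1/Z)\lesssim(s+1)L^2$, which proves Lemma 5.

**Theorem 1.** By Lemma 5, part 2 of Proposition 1 applies with
$$\bar\eta=\rho+CL\sqrt{(s+1)N/T}$$
for a large absolute constant $C$. Since $\kappa_0\lesssim L$, this gives the first bound in the minimum. Every matrix lies in $\mathcal V_{K-1,0}$, which gives the second. ∎

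### EC.2.6 Proof of Theorem 2

We use a variant of the constructions of Chen and Wang (2018) and Chen et al. (2026). Let all revenues be one. For $1\le m\le K$ and $\iota\in[N]^m$, define
$$v^\iota_{i,k}=\begin{cases}a+\Delta\,\mathbf 1\{i=\iota_k\},&k\le m,\\0,&k>m.\end{cases}$$
The zero entries are only a convenience. Changing all entries by at most $\zeta$ changes each choice distribution by $O(K\zeta)$ in total variation. It therefore changes the regret by $O(K\zeta T^2)$, uniformly over policies.

**Lemma EC.4.** *Let $N\ge8$, $0\le a\le1/(2m)$, $0<\Delta\le1/(2m)$ and $T\Delta^2/(a+\Delta)\le N/32$. Every policy has regret at least $m\Delta T/16$ on some $v^\iota$.*

*Proof.* Draw $\iota$ uniformly, and let $\nu$ be its number of distinct entries. Then $\mathbb E\nu\ge m-\binom m2/N\ge m/2$. The largest total attraction of a display is $ma+\nu\Delta\le1$. The function $x/(1+x)$ has slope at least $1/4$ on $[0,1]$. Writing $T_{i,k}$ for the number of customers shown $(i,k)$, the average regret is at least
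$$\frac\Delta4\Big(\frac{mT}2-\sum_{k\le m}\mathbb ET_{\iota_k,k}\Big).\tag{12}$$

Fix $k$ and the other entries of $\iota$. Let $\mathbb P_i$ be the law with $\iota_k=i$, and let $\mathbb P_0$ be the law with no boost at position $k$. Consider a display containing $(i,k)$, with MNL denominator $z\ge1$ under $\mathbb P_0$. The KL divergence of its choice distribution under $\mathbb P_0$ from that under $\mathbb P_i$ is
$$\ln\Big(1+\frac\Delta z\Big)-\frac az\ln\Big(1+\frac\Delta a\Big)\le\frac{\Delta^2}{a+\Delta},$$
where the second term is zero if $a=0$. Other displays contribute nothing. By the chain rule and Pinsker's inequality,
$$\mathbb E_iT_{i,k}\le\mathbb E_0T_{i,k}+T\sqrt{\frac{\Delta^2\,\mathbb E_0T_{i,k}}{2(a+\Delta)}}.$$
Average over $i$, using $\sum_iT_{i,k}\le T$ and Jensen's inequality. This gives $\mathbb ET_{\iota_k,k}\le T/8+T/8$. Substituting into (12) proves the lemma. ∎

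Take $a=1/(2m)$ and $\Delta=\beta a$, with $0<\beta\le\frac14\sqrt{mN/T}$. Lemma EC.4 gives regret at least $\beta T/32$. We apply this twice.

First take $m=s+1$ and the largest allowed $\beta$. After the first $s$ positions are removed, only one nonzero column remains. Each $v^\iota$ is thus a limit of matrices in $\mathcal V_{s,0}$, and the lower bound is $\sqrt{(s+1)NT}/128$.

Second, if $\rho>0$, take $m=K$ and $\beta=\min\{\rho,\frac14\sqrt{KN/T}\}$. Each $v^\iota$ is within distance $\rho$ of a constant matrix. The lower bound is at least $\min\{\rho T,\sqrt{KNT}\}/128$.

The larger of the two bounds is at least their average, which proves the theorem. ∎

## EC.3 Proofs Omitted in Section 4

### EC.3.1 Proof of Theorem 3

**Step I: accountability.** Every model of positive weight has $\ln U^j_e\in I_e$. So does the median, which gives (F1). If $\underline y_e$ rises above $\ln U_e$, then $\mathcal C_j$ becomes empty for every model with $U_e^j\le U_e$. This gives (F2).

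For (F3), let $\omega_j$ be the weight of model $j$ before a step, and let $m_j\le N$ be its number of charges in that step. A pair that exposes $U_e$ also exposes every $U_e^j\ge U_e$. If there are $m$ such pairs, then $\sum_j\omega_jm_j\ge mZ/2$. The new credit is at most
$$\sum_j\omega_j\exp(-m_j/N)\le\sum_j\omega_j\Big(1-\frac{m_j}{2N}\Big)\le Z\Big(1-\frac m{4N}\Big).$$

**Step II: the credit of a good model.** Fix $j$ and a clean phase with $\eta>\operatorname{dist}(v,\mathcal V_j)$. By (3), some fixed $w'\in\mathcal V_j$ stays in $\mathcal C_j$ throughout.

Fix a level $\alpha$, and let $M'_t$ be the set of pairs that expose $U^j$ at that level in step $t$. Each $M'_t$ is a display. For $e\in M'_t$, some $w$ that belonged to $\mathcal C_j$ before the step has $\ln w_e>y_{e,\alpha}+6\kappa\alpha$. Since $\ln w'_e\le y_{e,\alpha}+2\alpha$, we get
$$\ln(w_e/w'_e)>4\kappa\alpha.$$
Every $f\in M'_1\cup\dots\cup M'_{t-1}$ has already reached level $\alpha$, so $|\ln(w_f/w'_f)|\le4\alpha$. Thus $e$ is $4\alpha$-free of the earlier displays, and $\sum_t|M'_t|\le D_j$.

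Model $j$ therefore receives at most $LD_j$ charges, and $\ln(1/Z)\le\ell_j+LD_j/N$.

**Step III: conclusion.** Apply part 2 of Proposition 1 with
$$\bar\eta=\operatorname{dist}(v,\mathcal V_j)+\sqrt{(N+LD_j+N\ell_j)/T},$$
and take the infimum over $j$. ∎

### EC.3.2 Proofs of Lemma 6 and Corollary 1

*Lemma 6.* On one patch, $\ln(w_{i,k}/w'_{i,k})$ is a row term plus a column term. If a path inside the patch joins the endpoints of a pair $e$ of that patch, the value at $e$ is the alternating sum of the values along the path. So $e$ is not free of any set containing such a path with at most $\kappa_0$ pairs. Apply Lemma 4 to each patch. ∎

*Corollary 1.* Take $\kappa=\kappa_0$ and a library with three families of models.

- Each partition of the products into $s$ consecutive tiers has $\ell=\ln3+s\ln N$.
- Each partition of the positions into $s$ intervals has $\ell=\ln3+s\ln N$.
- Each of the $m$ candidate partitions has $\ell=\ln(3m)$.

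In each of the first two families, there are at most $N^{s-1}$ partitions for each $s\le N$. So the weights $\exp(-\ell)$ sum to at most one.

By Lemma 6, a model with $s$ tiers has dimension $\tilde O(N+sK)$, and a model with $s$ zones has dimension $\tilde O(sN)$. Theorem 3 gives parts 1–3. The model with $K$ zones contains every matrix, which gives the bound $\tilde O(\sqrt{KNT})$.

For part 4, use at most $s$ zones of length at most $\lceil K/s\rceil$, and replace each $h_i$ by its value at the start of each zone. The misfit is at most $As^{-\beta}$, and it is zero if $s=K$. Choose $s=\min\{K,\lceil(A^2T/N)^{1/(2\beta+1)}\rceil\}$. ∎

### EC.3.3 Proof of Proposition 2

For parts 1 and 2, use the family $v^\iota$ with $a=1/(2m)$ and $\Delta=\frac a4\sqrt{mN/T}$. Replace its zeros by one sufficiently small positive constant. By Lemma EC.4, the minimax regret is $\Omega(\sqrt{mNT})$. The family has $N^m$ members, which proves part 2.

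It also lies in the model of matrices that are arbitrary on the first $m$ positions and constant elsewhere. The first $m$ positions contribute at most $mN$ to the dimension. The others contribute at most $K$, because none of their pairs is free once one of them has appeared. This proves part 1.

Part 3 is the second application of Lemma EC.4 in the proof of Theorem 2.

For part 4, take $m=K$, $a=0$ and $\Delta=N/(32T)$. Lemma EC.4 gives regret at least $NK/512$. Number the matrices $j=1,\dots,N^K$, and replace the zeros of matrix $j$ by $\exp(-C2^j)$. Choose $C\ge\ln(1/\Delta)$ large enough that the regret bound is at most halved.

For $j>j'$, the logarithms of matrices $j$ and $j'$ differ by at most $C2^j$ on every pair. They differ by at least $C2^{j-1}$ on every pair other than the $K$ boosted pairs of matrix $j$. Since $\kappa\ge2$, no pair is free of a set with more than $K$ elements. The dimension is therefore at most $2K$. ∎
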